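# Minimax-variance *L*-estimators of location in Wasserstein neighbourhoods

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Robust estimation, L- and R-estimators, minimax variance, minimum Fisher information, Wasserstein distance, strong unimodality.

*AMS 2020 subject classifications:* Primary 62F35; secondary 62G30, 49Q22.

## ABSTRACT

In Kolmogorov and Lévy neighbourhoods of a smooth distribution, L-estimators of location are known not to attain Huber's minimax variance, while R-estimators often do. We show that this order is reversed in neighbourhoods defined by the quadratic Wasserstein distance. The errors and the centre of the neighbourhood are assumed symmetric. If the centre is strongly unimodal then, at every radius, the L-estimator efficient at the minimum-information distribution has the saddle-point property, and its maximum mean squared error is asymptotically the smallest among all estimators. The minimum-information distribution need not itself be strongly unimodal. For the Laplace centre it never is, and every R-estimator with continuously differentiable scores has a strictly larger maximum asymptotic variance. For an arbitrary symmetric centre, the best L-estimator with nonnegative weights has exactly the maximum asymptotic variance of the best such R-estimator. A two-point centre shows that the saddle-point property can fail without a condition on shape.

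## RÉSUMÉ

Dans les voisinages de Kolmogorov et de Lévy d'une loi régulière, les L-estimateurs de position n'atteignent pas la variance minimax de Huber, alors que les R-estimateurs l'atteignent souvent. Nous montrons que cet ordre s'inverse pour la distance de Wasserstein quadratique, les erreurs et le centre du voisinage étant supposés symétriques. Si le centre est fortement unimodal, le L-estimateur efficace pour la loi d'information minimale possède, pour tout rayon, la propriété de point-selle, et il est asymptotiquement minimax parmi tous les estimateurs. Autour de la loi de Laplace, tout R-estimateur à scores continûment dérivables a une variance asymptotique maximale strictement plus grande. Pour un centre symétrique quelconque, le meilleur L-estimateur à poids positifs ou nuls égale le meilleur de ces R-estimateurs. Un centre à deux points montre que la propriété de point-selle peut échouer sans condition de forme.

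## 1. INTRODUCTION AND SUMMARY

Observations $X_1,\dots,X_n$ are drawn independently from $F(x-\theta)$, where $F$ is symmetric about zero and is known only to lie in a class $\mathcal F$. Write $Q_F$ for the quantile function of $F$ and $I(F)$ for its Fisher information. Integrals without limits are over $(0,1)$, and $\|\cdot\|$ is the norm of $L^2(0,1)$. For functions on $(0,1)$, "even" and "odd" refer to the reflection $u\mapsto1-u$.

Call $F$ *regular* if $I(F)<\infty$ and the set on which its density $f$ is positive is an interval. Put $\psi_F=-f'/f$ and $h_F=f\circ Q_F$. The regular symmetric distributions correspond in this way to the even, positive members of $H_0^1(0,1)$, and

$$Q_F'=1/h_F,\qquad -h_F'=\psi_F\circ Q_F,\qquad I(F)=\|h_F'\|^2. \tag{1.1}$$

A distribution is *strongly unimodal* if it has a log-concave density, which amounts to the concavity of $h_F$.

A *weights function* $m$ is even, continuous and integrable on $(0,1)$, with $\int m=1$. The associated L-estimator and its asymptotic variance are

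$$T_n=\sum_{i=1}^n X_{i:n}\int_{(i-1)/n}^{i/n}m,\qquad V_L(m,F)=\operatorname{Var}\int_{1/2}^U m\,dQ_F, \tag{1.2}$$

where $U$ is uniform on $(0,1)$. A *scores function* $J$ is a nonzero, odd member of $C^1(0,1)\cap L^2(0,1)$. At a regular $F$ the associated R-estimator has asymptotic variance

$$V_R(J,F)=\frac{\|J\|^2}{D(J,F)^2},\qquad D(J,F)=-\int Jh_F'. \tag{1.3}$$

Suprema of $V_R$ are always taken over the regular members of $\mathcal F$. See Huber (1981, Chapter 3) and Stigler (1974) for these formulas and for asymptotic normality. Our first two theorems concern the functionals (1.2) and (1.3), and the third concerns the actual risk of $T_n$.

At every regular $F$ we have the information inequalities

$$V_L(m,F)\ge 1/I(F),\qquad V_R(J,F)\ge 1/I(F). \tag{1.4}$$

Let $F_0$ minimize $I$ in $\mathcal F$. The choices efficient at $F_0$ are

$$m_0=\psi_{F_0}'\circ Q_{F_0}/I(F_0),\qquad J_0=\psi_{F_0}\circ Q_{F_0}. \tag{1.5}$$

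L-estimation has the *saddle-point property* if

$$\sup_{\mathcal F}V_L(m_0,F)=1/I(F_0), \tag{1.6}$$

and the definition for R-estimation is analogous.

Huber (1964) established this property for M-estimation in convex classes. He did not cover L- and R-estimators, which have the advantage of needing no estimate of scale. Jaeckel (1971) showed that both have the property in $\epsilon$-contamination neighbourhoods of strongly unimodal distributions. Later results for L-estimation were largely negative. The property fails in Kolmogorov and Lévy neighbourhoods of the normal distribution (Sacks and Ylvisaker 1972; Collins and Wiens 1989), where it holds for R-estimation (Collins 1983; Collins and Wiens 1989). Wiens (1990) proved that it fails for L-estimation in all such neighbourhoods of a smooth, strictly increasing distribution function. He also pointed out that the only available sufficient conditions for (1.6) were pointwise comparisons of influence curves.

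Moreover, Scholz (1974) showed that $V_R(J_0,F)\le V_L(m_0,F)$ when $F_0$ is strongly unimodal. Wiens showed that this can fail for other $F_0$, but in his examples neither estimator has the saddle-point property.

We exhibit a family of neighbourhoods in which L-estimation is the stronger method. Let $W(F,G)=\|Q_F-Q_G\|$ be the quadratic Wasserstein distance, so that $W^2(F,G)$ is the least value of $E(X-Y)^2$ with $X\sim F$ and $Y\sim G$. Throughout the paper $G$ is a symmetric distribution, $r>0$, and

$$\mathcal F=\mathcal W_r(G)=\{F\mid F\text{ symmetric},\ W(F,G)\le r\}. \tag{1.7}$$

In this model every observation may be disturbed, subject to a bound on the mean squared disturbance. No moments of $G$ are assumed unless stated. We prove the following.

1. If either $G$ or $F_0$ is strongly unimodal, then (1.6) holds (Theorem 2.1). No smoothness of $G$ and no restriction on $r$ is needed.
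2. For every $G$ and $r$, the minimax variance of L-estimators with nonnegative weights equals that of R-estimators. The common value is $1/I(F_0)$ exactly when $F_0$ is strongly unimodal (Theorem 2.2). Thus L-estimation has the saddle-point property whenever R-estimation does.
3. In the first case, if $G$ has finite variance, $T_n$ is asymptotically minimax among all estimators, with the supremum over $\mathcal F$ taken before the limit in $n$ (Theorem 2.3).

The geometry is as follows. The variance $V_L$ is a convex quadratic function of $Q_F$. On a flat face of $\mathcal F$ through $F_0$ it is therefore minimized at $F_0$, and this is the obstruction found by Wiens. A Wasserstein ball is round in $Q_F$, so the question becomes whether it is at least as curved as the level set of $V_L$. For the normal centre the ratio of the two curvatures tends to one as $r\to\infty$, so crude estimates cannot decide this. We use an exact identity for the difference of the curvatures, together with a pointwise estimate for $F_0$.

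Section 3 gives examples. Around the Laplace distribution, at every radius, L-estimation has the saddle-point property while the efficient R-estimator has unbounded variance. Around a two-point distribution, (1.6) fails for small $r$.

Among related work, Chao and Dobriban (2023) prove exact minimaxity of the sample mean under Wasserstein contamination, when the uncontaminated law ranges over a moment class. The variational problem in Section 2.1 is one step of the scheme used to construct the gradient flow of Fisher information (Gianazza, Savaré, and Toscani 2009; Matthes, McCann, and Savaré 2009). Feng, Kao, Xu, and Samworth (2024) find the best monotone M-estimation score at a fixed distribution, through the least concave majorant of $h_F$. Theorem 2.2 has a similar concave structure.

## 2. MAIN RESULTS

### 2.1. The Minimum-Information Distribution

Let $F$ be regular and symmetric, and abbreviate $Q_F,h_F$ to $Q,h$. For $\kappa>0$, call $F$ *stationary for* $(G,\kappa)$ if $W(F,G)<\infty$, $h\in C^2(0,1)$, and the function $p=-hh''=\psi_F'\circ Q$ satisfies

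$$ph=K,\qquad\text{where}\quad K(u)=\kappa\int_0^u(Q_G-Q). \tag{2.1}$$

By symmetry $K\in H_0^1(0,1)$. The function $p$ is locally Lipschitz. Since $h^2p'=hK'-h'K$, we have, as measures,

$$d(h^2p')=(p^2-\kappa)\,du+\kappa h\,dQ_G. \tag{2.2}$$

**LEMMA 2.1.**

(i) *The functional $\Phi(F)=I(F)+\kappa W^2(F,G)$ has a unique minimizer $F_\kappa$ among all distributions. It has a positive density on $\mathbb R$, it is stationary for $(G,\kappa)$, and $\Phi(F_\kappa)\le2\sqrt\kappa$.*

(ii) *Let $\kappa_j\to\kappa>0$, and let $G_j$ be symmetric with $W(G_j,G)\to0$. The corresponding minimizers $F_j$ converge weakly to $F_\kappa$, and $W(F_j,G_j)\to W(F_\kappa,G)$. Also $h_j\to h$ and $p_j\to p$ locally uniformly on $(0,1)$.*

(iii) *Every $r>0$ equals $W(F_\kappa,G)$ for some $\kappa$. Then $F_0=F_\kappa$ is the unique minimizer of $I$ in $\mathcal W_r(G)$.*

*Proof.* (i) The functional $I$ is weakly lower semicontinuous (Huber 1981, Section 4.4). So is $W$, jointly in its arguments, by Fatou's lemma. Sets bounded in $W$ are tight. The convolution $G*N(0,\sigma^2)$ has $\Phi\le\sigma^{-2}+\kappa\sigma^2$. Hence a minimizer $F$ exists, and $\Phi(F)\le2\sqrt\kappa$.

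Let $F_1$ have $\Phi(F_1)<\infty$ and a positive density $f_1$, and put $F_t=(1-t)F+tF_1$. Then

$$(1-t)I(F)+tI(F_1)-I(F_t)=t(1-t)\int_{\{f>0\}}(\psi_F-\psi_{F_1})^2\frac{ff_1}{f_t}\,dx .$$

Since $W^2(\cdot,G)$ is convex under mixing and $\Phi(F_t)\ge\Phi(F)$, the left side is at most $t\{\Phi(F_1)-\Phi(F)\}$. Dividing by $t$ and applying Fatou's lemma gives

$$\int_{\{f>0\}}(\psi_F-\psi_{F_1})^2f_1\,dx\le\Phi(F_1)-\Phi(F).$$

The choice $F_1=G*N(0,1)$ shows that $(\log f)'$ is square integrable on bounded subsets of $\{f>0\}$. A component of this set therefore cannot have a finite endpoint, and $f>0$ on $\mathbb R$. Taking $F_1$ to be a second minimizer now gives uniqueness, and hence symmetry.

Let $\chi\in C_c^\infty(0,1)$ and $\eta'=\chi/h^2$. For small $|t|$, the quantile function $Q+t\eta$ corresponds to $h_t=h^2/(h+t\chi)$. The derivative of $\Phi$ at $t=0$ is

$$-2\int h'\chi'+2\kappa\int(Q-Q_G)\eta=-2\int h'\chi'+2\int K\chi/h^2 .$$

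It vanishes for all $\chi$, so $-h''=K/h^2$. This is (2.1).

(ii) The $F_j$ are tight. Comparison with $F_\kappa$ and lower semicontinuity show that every weak limit point minimizes $\Phi$, and that the minimum values converge. So $F_j\to F_\kappa$, and each of the two lower semicontinuous terms of $\Phi$ converges.

The functions $\sqrt{f_j}$ are bounded in $H^1(\mathbb R)$, so $f_j\to f$ locally uniformly. The same holds for $Q_j$, and hence for $h_j$. The functions $Q_{G_j}-Q_j$ converge a.e. and are bounded in $L^2$, so they converge in $L^1$. Thus $K_j\to K$ uniformly, and $p_j=K_j/h_j\to p$ locally uniformly.

(iii) By (ii), $r(\kappa)=W(F_\kappa,G)$ is continuous. As $\kappa\to\infty$, $r(\kappa)^2\le2/\sqrt\kappa\to0$. As $\kappa\to0$,

$$\sup h\le\|h'\|\le(4\kappa)^{1/4}\to0, \tag{2.3}$$

so $Q'\to\infty$ uniformly and $r(\kappa)\to\infty$. Hence every $r>0$ is attained. Any $F\in\mathcal W_r(G)$ with $I(F)\le I(F_\kappa)$ then minimizes $\Phi$, and so equals $F_\kappa$. Q.E.D.

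### 2.2. The Saddle-Point Property for L-Estimation

Let $\mathcal T$ consist of the members of $H_0^1(0,1)$ with compact support in $(0,1)$. Their derivatives are the compactly supported $L^2$ functions of mean zero. So, for continuous $a$ and for $q$ of locally bounded variation, integration by parts gives

$$\operatorname{Var}\int_{1/2}^Ua\,dq=\sup_{\xi\in\mathcal T}\Big\{2\int a\xi\,dq-\|\xi'\|^2\Big\}, \tag{2.4}$$

whether or not the two sides are finite. The choice $\xi=(h_F-\delta)_+/I(F)$, with $\delta\downarrow0$, proves the first inequality in (1.4). The second is the Cauchy–Schwarz inequality.

The comparison of curvatures takes the form

$$\sup|p|\le\sqrt\kappa,\qquad\text{and}\qquad\|(p\xi)'\|\le\sqrt\kappa\,\|\xi'\|\quad\text{for all }\xi\in\mathcal T. \tag{2.5}$$

**LEMMA 2.2.** *Let $F$ be stationary for $(G,\kappa)$. Put $r=W(F,G)$ and $A_q(u)=\int_{1/2}^up\,dq$.*

(i) *If $p$ is integrable, then $\int p=I(F)$.*

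(ii) *For $\xi=h\zeta\in\mathcal T$,*

$$\kappa\|\xi'\|^2-\|(p\xi)'\|^2=\int(\kappa-p^2)h^2\zeta'^2\,du+\kappa\int ph\zeta^2\,dQ_G. \tag{2.6}$$

(iii) *Suppose that (2.5) holds. Then every $q$ of locally bounded variation satisfies*

$$\operatorname{Var}A_q(U)\le I(F)+\kappa\{\|q-Q_G\|^2-r^2\}, \tag{2.7}$$

*and $F$ minimizes $I$ in $\mathcal W_r(G)$.*

*Proof.* (i) We have $\int_\delta^{1-\delta}p=\int_\delta^{1-\delta}h'^2+(h^2)'(\delta)$. Since $h^2(u)=o(u)$, the last term tends to zero along some sequence $\delta\downarrow0$.

(ii) The identity $(h\zeta)'^2=h^2\zeta'^2+h'(h\zeta^2)'$ gives

$$\|(h\zeta)'\|^2=\int(h^2\zeta'^2+p\zeta^2).$$

Apply this also to $p\zeta$, and use $(p\zeta)'^2=p^2\zeta'^2+p'(p\zeta^2)'$. The result is

$$\|(p\xi)'\|^2=\int(p^2h^2\zeta'^2+p^3\zeta^2)\,du-\int p\zeta^2\,d(h^2p').$$

Substitution of (2.2) yields (2.6).

(iii) We may assume that $\eta=q-Q\in L^2$. For $\xi\in\mathcal T$,

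$$-\int A_\eta\xi'=\int p\xi\,d\eta=-\int(p\xi)'\eta .$$

By (2.4) and (2.5), $\operatorname{Var}A_\eta(U)\le\kappa\|\eta\|^2$. Now take $\xi=(h-\delta)_+$, which tends to $h$ in $H_0^1$. By (2.5), $p\xi$ also converges in $H_0^1$, and its limit is $K$. Hence

$$-\int A_\eta h'=-\int K'\eta=\kappa\int(Q-Q_G)\eta. \tag{2.8}$$

Since $A_Q=-h'$ has mean zero,

$$\operatorname{Var}A_q(U)=I(F)+2\kappa\int(Q-Q_G)\eta+\operatorname{Var}A_\eta(U), \tag{2.9}$$

and (2.7) follows. Finally, the minimizer $F_0$ in $\mathcal W_r(G)$ is regular, so $1/I(F_0)\le V_L(p/I(F),F_0)\le1/I(F)$ by (1.4) and (2.7). Q.E.D.

We also need a maximum principle.

**LEMMA 2.3.** *Let $F$ be stationary, with $p\ge0$ near $0$. Let $Z$ be even and locally Lipschitz on $(0,1)$, with $Z\le C(1+p^2)$ for some constant $C$. If $h^2Z'$ is strictly increasing on every interval on which $Z>0$, then $Z\le0$.*

*Proof.* Write $\ell=\log(1/u)$ and let $u\downarrow0$. Since $h$ is concave near $0$, we have $h\ge cu$ there for some $c>0$, and so $Q=O(\ell)$. As $Q_G\le0$ near $0$, (2.1) gives $0\le K=O(u\ell)$. Thus $p=O(\ell)$ and $-h''=p/h=O(\ell/u)$, whence $h=O(u\ell^2)$.

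Suppose that $Z>0$ somewhere. Then $Z'$ is not identically zero on $\{Z>0\}$. By symmetry there is a point $u_1$ with $Z(u_1)>0$ and $h^2Z'(u_1)=-c_1<0$. As we move left from $u_1$, the inequality $h^2Z'\le-c_1$ persists while $Z>0$, and it in turn keeps $Z$ positive. Therefore $Z(u)\ge c_1\int_u^{u_1}h^{-2}$ on $(0,u_1)$. The right side grows at least as fast as a multiple of $1/(u\ell^4)$, whereas $C(1+p^2)=O(\ell^2)$. This is a contradiction. Q.E.D.

**THEOREM 2.1.** *Let $G$ be symmetric, let $r>0$, and let $F_0=F_\kappa$ minimize $I$ in $\mathcal W_r(G)$. Suppose that either $G$ or $F_0$ is strongly unimodal. Then $m_0$ is a weights function with $|m_0|\le M:=\sqrt\kappa/I(F_0)$, and for every distribution $F$,*

$$V_L(m_0,F)\le\frac1{I(F_0)}+M^2\{W^2(F,G)-r^2\}. \tag{2.10}$$

*In particular, L-estimation has the saddle-point property in $\mathcal W_r(G)$.*

*Proof.* By Lemma 2.2 it suffices to verify (2.5).

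*Step 1: $F_0$ strongly unimodal.* Here $p\ge0$. By (2.2), Lemma 2.3 applies to $Z=p-\sqrt\kappa$. So $0\le p\le\sqrt\kappa$, and both terms on the right of (2.6) are nonnegative.

*Step 2: a smooth, strongly unimodal centre.* Suppose that $\gamma=h_G$ is an even polynomial with $\gamma>0$ and $\gamma''<0$ on $[0,1]$. Then $G$ is supported on a bounded interval $[-b,b]$. Put $\tau=h/\gamma$, which is bounded. Both $p$ and $\tau$ are of class $C^2$. From (2.2), and from $h^2\tau'=\tau^2(\gamma h'-h\gamma')$, we obtain

$$(h^2p')'=p^2-\kappa+\kappa\tau,\qquad (h^2\tau')'=-p\tau+\frac{2h^2\tau'^2}{\tau}-h\tau^2\gamma''. \tag{2.11}$$

We claim that, for every $\kappa>0$,

$$Z_\kappa:=p^2+\tfrac23\kappa\tau-\kappa\le0\quad\text{on }(0,1). \tag{2.12}$$

The coefficient $\frac23$ is the one for which (2.11) gives

$$(h^2Z_\kappa')'=2pZ_\kappa+S,\qquad S=2h^2p'^2+\tfrac23\kappa\Big(\frac{2h^2\tau'^2}{\tau}-h\tau^2\gamma''\Big)>0. \tag{2.13}$$

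Since $p$ may be negative, Lemma 2.3 does not apply directly. We show instead that the set $\mathcal K$ of those $\kappa$ for which (2.12) holds is nonempty, closed and open in $(0,\infty)$.

For small $\kappa$, (2.3) gives $h<\gamma$. Then $K''=\kappa(1/\gamma-1/h)<0$, so $K>0$ and $p>0$ on $(0,1)$. By (2.13) and Lemma 2.3, $\kappa\in\mathcal K$. That $\mathcal K$ is closed follows from Lemma 2.1(ii).

To see that $\mathcal K$ is open, let $\kappa\in\mathcal K$. A zero of $Z_\kappa$ would be a maximum, at which (2.13) would give $Z_\kappa''>0$. So $Z_\kappa<0$ everywhere. Next, for any value of the parameter, (2.1) shows that $p(u)>0$ whenever $Q(u)\le-b$. Choose $0<\delta<F_\kappa(-b)$, as we may because $F_\kappa$ has a positive density. By Lemma 2.1(ii), all $\kappa'$ near $\kappa$ satisfy

$$F_{\kappa'}(-b)>\delta,\qquad Z_{\kappa'}<0\ \text{ on }[\delta,1-\delta].$$

For these $\kappa'$, the function $p$ is positive outside $[\delta,1-\delta]$, and hence wherever $Z_{\kappa'}>0$. By (2.13) and Lemma 2.3, $\kappa'\in\mathcal K$. This proves (2.12), and with it $|p|\le\sqrt\kappa$.

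Now multiply the second equation of (2.11) by $\zeta^2$ and integrate. Since $\gamma''<0$,

$$\int p\tau\zeta^2\ge\int h^2\Big(\frac{2\tau'^2\zeta^2}{\tau}+2\tau'\zeta\zeta'\Big)\ge-\frac12\int h^2\tau\zeta'^2,$$

the last step by completing the square. As $h\,dQ_G=\tau\,du$, (2.6) and (2.12) give

$$\kappa\|\xi'\|^2-\|(p\xi)'\|^2\ge\int\Big(\kappa-p^2-\frac{\kappa\tau}2\Big)h^2\zeta'^2\ge\frac\kappa6\int\tau h^2\zeta'^2\ge0 .$$

*Step 3: an arbitrary strongly unimodal centre.* Now $\gamma=h_G$ is even, concave and positive on $(0,1)$, and extends continuously to $[0,1]$. Its Bernstein polynomials $B_j\gamma$ are even and concave, and converge uniformly to $\gamma$. Put

$$\gamma_j(u)=B_j\gamma(u)+\sup|B_j\gamma-\gamma|+\frac{1+u(1-u)}j,\qquad Q_{G_j}(u)=\int_{1/2}^u\frac{dv}{\gamma_j(v)}.$$

Each $G_j$ is covered by Step 2. We have $Q_{G_j}\to Q_G$ pointwise and $|Q_{G_j}|\le|Q_G|\in L^2$, so $W(G_j,G)\to0$. With $\kappa$ fixed, Lemma 2.1(ii) gives $p_j\to p$ locally uniformly. Both inequalities in (2.5) pass to the limit, the second by weak lower semicontinuity of the $H_0^1$ norm. Q.E.D.

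**REMARKS.** The function $\tau$ is the derivative of the monotone transport from $F_0$ to $G$, evaluated at $Q(u)$. Bounding such derivatives by a maximum principle goes back to Caffarelli (2000). The continuation argument is of the kind used for convexity problems by Caffarelli and Friedman (1985).

The function $K/I(F_0)$ is the function $K_0$ of Wiens (1990). His necessary condition for (1.6) is $\int K_0\,dQ_F\le1$. In $\mathcal W_r(G)$ the linear term in (2.9) is at most $-\kappa W^2(F,F_0)$, so his condition holds with a quadratic margin. Theorem 2.1 says that this margin is large enough.

Since $T_n$ is scale equivariant, the same weights serve for all neighbourhoods $\mathcal W_{\sigma r}(G(\cdot/\sigma))$, $\sigma>0$. The scale need not be known.

### 2.3. Comparison of L- and R-Estimation for an Arbitrary Centre

Define

$$v_L^+=\inf_{m\ge0}\sup_{\mathcal F}V_L(m,F),\qquad v_R=\inf_J\sup_{\mathcal F}V_R(J,F).$$

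Let $\mathcal D$ be the set of symmetric distributions $\tilde G$ for which $Q_G-Q_{\tilde G}$ is nondecreasing. These are the symmetric distributions less spread out than $G$, in the sense of Bickel and Lehmann (1979).

**THEOREM 2.2.** *Let $G$ be any symmetric distribution, let $r>0$, and let $\mathcal F=\mathcal W_r(G)$.*

(i) *The Fisher information attains its minimum over $\bigcup_{\tilde G\in\mathcal D}\mathcal W_r(\tilde G)$ at a strongly unimodal distribution $H$, and*

$$v_L^+=v_R=1/I(H).$$

*The two infima are attained by the weights and the scores efficient at $H$.*

(ii) *If $J$ is not monotone, then $\sup_{\mathcal F}V_R(J,F)=\infty$.*

(iii) *We have $v_R=1/I(F_0)$ if $F_0$ is strongly unimodal, and $v_R>1/I(F_0)$ otherwise.*

*Proof. Construction of $H$.* Every $\tilde G\in\mathcal D$ has $|Q_{\tilde G}|\le|Q_G|$ a.e. Helly's theorem and lower semicontinuity therefore give a pair $(H,\tilde G)$ which minimizes $I(H)$ subject to $\tilde G\in\mathcal D$ and $H\in\mathcal W_r(\tilde G)$. By Lemma 2.1, $H$ is stationary for $(\tilde G,\kappa)$ for some $\kappa$, and $W(H,\tilde G)=r$. Let $h,p,K$ refer to this pair, and put $R=Q_G-Q_{\tilde G}$.

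No member of $\mathcal D$ is at distance less than $r$ from $H$. Otherwise, by Lemma 2.1(iii), its ball of radius $r$ would contain a distribution with smaller information. For bounded, odd, nondecreasing $\rho$,

$$\frac d{dt}\|Q_H-Q_{\tilde G}-t\rho\|^2\Big|_{t=0}=-\frac2\kappa\int K\,d\rho .$$

Let $E\subset(0,1)$ be compact and symmetric. If $d\rho=1_E\,dR$, then $Q_{\tilde G}+t\rho$ defines a member of $\mathcal D$ for $0\le t\le1$, so $\int_EK\,dR\le0$. If $d\rho=1_E\,dQ_{\tilde G}$, the same is true for $-1\le t\le0$, so $\int_EK\,dQ_{\tilde G}\ge0$. It follows that

$$dR=0\ \text{ on }\{K>0\},\qquad dQ_{\tilde G}=0\ \text{ on }\{K<0\}.$$

On a component of $\{K<0\}$ the derivative $K'=\kappa(Q_{\tilde G}-Q_H)$ would be decreasing. Then $K$ would be concave there and zero at both ends, which is impossible. Hence $p\ge0$, $H$ is strongly unimodal, and $p\,dR=0$.

*Upper bounds.* Step 1 of the proof of Theorem 2.1 gives (2.5) for the centre $\tilde G$. Apply (2.7), for this centre, to $q=Q_F-R$. Then $A_q=A_{Q_F}$ and $\|q-Q_{\tilde G}\|=W(F,G)$. So $m=p/I(H)$ satisfies $V_L(m,F)\le1/I(H)$ on $\mathcal F$.

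For the scores we use the argument of Gastwirth and Wolff (1968) and Scholz (1974). If $J$ is monotone and $F$ is regular, then $J=o(u^{-1/2})$ and $h_F=O(u^{1/2})$ near $0$, so

$$D(J,F)=\int J'h_F. \tag{2.14}$$

Let $F\in\mathcal F$ be regular. Taking $a=p$ and $\xi=(h-\delta)_+$ in (2.4), and letting $\delta\downarrow0$, gives

$$2\int ph/h_F-I(H)\le\operatorname{Var}A_{Q_F}(U)\le I(H).$$

For $J=-h'$ the Cauchy–Schwarz inequality now yields

$$I(H)^2=\Big(\int p\Big)^2\le\int\frac{ph_F}h\int\frac{ph}{h_F}\le D(J,F)\,I(H).$$

Since $\|J\|^2=I(H)$, we obtain $V_R(J,F)\le1/I(H)$.

*Lower bounds.* For $0<t<1$, let $F_t$ have quantile function $(1-t)(Q_H+R)+tQ_G$. Then $W(F_t,G)=(1-t)r$ and $dQ_{F_t}\ge(1-t)\,du/h$. So $F_t$ is Lipschitz, with density at most $h(F_t(x))/(1-t)$. The convolution $F=F_t*N(0,t^2r^2)$ is a regular member of $\mathcal F$. As $h$ is concave, Jensen's inequality gives $f(x)\le h(F(x))/(1-t)$, that is,

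$$h_F\le h/(1-t).$$

For any weights function $m\ge0$ it follows that

$$V_L(m,F)=\iint\frac{(u\wedge v-uv)\,m(u)m(v)}{h_F(u)h_F(v)}\,du\,dv\ge(1-t)^2V_L(m,H)\ge\frac{(1-t)^2}{I(H)}.$$

For monotone $J$, (2.14) gives in the same way $V_R(J,F)\ge(1-t)^2V_R(J,H)\ge(1-t)^2/I(H)$. Let $t\downarrow0$. Together with (ii), this proves (i).

*Proof of (ii).* We adapt Theorem 2.2 of Wiens (1990). Let $F=G*N(0,r^2/4)$. We may assume that $D(J,F)\ne0$. Choose a smooth, even, nonzero $\beta\ge0$, compactly supported where $J'$ and $D(J,F)$ have opposite signs. Take its support so small that the integral of $1/h_F$ over it is at most $r/2$.

For $\lambda\ge0$, the function $h_F+\lambda\beta$ defines a regular symmetric distribution. Its quantile function is uniformly within $r/2$ of $Q_F$, so it belongs to $\mathcal F$. Its value of $D$ is $D(J,F)+\lambda\int J'\beta$, which passes through zero.

*Proof of (iii).* If $F_0$ is strongly unimodal, then $m_0\ge0$, and $v_R=v_L^+=1/I(F_0)$ by Theorem 2.1. Conversely, suppose that $v_R\le1/I(F_0)$. Then $J=-h'$ gives equality in (1.4) at $F_0$, with $D(J,F_0)>0$. So $h_{F_0}'$ is a positive multiple of $h'$, and $h_{F_0}$ is concave. Q.E.D.

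### 2.4. Minimaxity among All Estimators

The class $\mathcal W_r(G)$ contains discrete distributions, and its members do not have uniformly integrable squares. Nevertheless, the bound (1.6) is attained uniformly.

**THEOREM 2.3.** *Assume the hypotheses of Theorem 2.1, and that $G$ has finite variance, as it does when it is strongly unimodal. Let $T_n$ have weights $m_0$. Then*

$$\lim_{n\to\infty}\ \sup_{\theta,\,F\in\mathcal F}nE(T_n-\theta)^2=\frac1{I(F_0)} .$$

*For every estimator and every $n$, the corresponding supremum is at least $1/I(F_0)$.*

*Proof.* The van Trees inequality (Gill and Levit 1995) bounds the Bayes risk at $F_0$ below by $\{nI(F_0)+I(\pi)\}^{-1}$, for a smooth, compactly supported prior $\pi$. Letting $I(\pi)\to0$ proves the last statement.

By symmetry $T_n$ is unbiased. It thus remains to show that $\limsup n\operatorname{Var}T_n\le1/I(F_0)$ along any sequence of members of $\mathcal F$. Let their quantile functions be $q_n$. These are bounded in $L^2$. Passing to a subsequence, we may assume that $q_n\to q$ at the continuity points of $q$ and weakly in $L^2$, and that $\|q_n-q\|\to d$. Then

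$$\|q-Q_G\|^2+d^2\le r^2. \tag{2.15}$$

Take $\theta=0$ and $X_i=q_n(U_i)$, with the $U_i$ independent and uniform. Let $N(t)$ be the number of $U_2,\dots,U_n$ not exceeding $t$, and put

$$m_n(t)=n\int_{N(t)/n}^{\{N(t)+1\}/n}m_0 .$$

Then $|m_n|\le M$, and almost surely $m_n\to m_0$ locally uniformly. Given $U_2,\dots,U_n$, the variable $nT_n$ differs by a constant from $\int_{1/2}^{U_1}m_n\,dq_n$. The inequality of Efron and Stein (1981), $\operatorname{Var}T_n\le nE\operatorname{Var}(T_n\mid U_2,\dots,U_n)$, therefore gives

$$n\operatorname{Var}T_n\le E\operatorname{Var}_U\int_{1/2}^Um_n\,dq_n .$$

Let $\delta$ and $1-\delta$ be continuity points of $q$. Write $q^\delta(u)=q(\max\{\delta,\min(u,1-\delta)\})$, and define $q_n^\delta$ likewise. Split the last integral as $B_n+C_n$, where $B_n$ is the integral against $dq_n^\delta$.

The variables $B_n$ are uniformly bounded, and $dq_n^\delta\to dq^\delta$ weakly. So by (2.10),

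$$\lim E\operatorname{Var}_UB_n=\operatorname{Var}\int_{1/2}^Um_0\,dq^\delta\le\frac1{I(F_0)}+M^2\{\|q^\delta-Q_G\|^2-r^2\}.$$

The function $q_n-q_n^\delta$ is nondecreasing and vanishes on $[\delta,1-\delta]$. Hence $|C_n|\le M|q_n-q_n^\delta|$, and

$$\limsup E\operatorname{Var}_UC_n\le M^2(d+\|q-q^\delta\|)^2 .$$

Finally,

$$|\operatorname{Cov}_U(B_n,C_n)|\le2M^2\{q_n(1-\delta)-q_n(\delta)\}\sqrt{2\delta}\,\|q_n-q_n^\delta\|.$$

Since $q$ is monotone and square integrable, $\sqrt\delta\,\{q(1-\delta)-q(\delta)\}\to0$. Letting $n\to\infty$ and then $\delta\downarrow0$ gives

$$\limsup n\operatorname{Var}T_n\le\frac1{I(F_0)}+M^2\{\|q-Q_G\|^2+d^2-r^2\}.$$

Now apply (2.15). Q.E.D.

## 3. EXAMPLES

Explicit solutions are most easily found by reading (2.1) backwards. Choose $F_0$ for which $K=-h^2h''$ belongs to $H_0^1(0,1)$, and put

$$Q_G=Q_{F_0}+K'/\kappa,\qquad r=\|K'\|/\kappa. \tag{3.1}$$

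If $Q_G$ is nondecreasing, then $F_0$ is stationary for $(G,\kappa)$. If (2.5) also holds, Lemma 2.2 shows that $F_0$ has minimum information in $\mathcal W_r(G)$ and that (1.6) holds.

**EXAMPLE 3.1** (Normal and logistic weights). For $G=N(0,1)$ we find $F_0=N(0,(1+r)^2)$ and $\kappa^{-1}=r(1+r)^3$. The minimax L-estimator is the sample mean. Here $p^2/\kappa=r/(1+r)$, so the constant in (2.5) cannot be improved uniformly in $r$.

For logistic $F_0$ we have $h=u(1-u)$ and $p=2u(1-u)$. Then (3.1) becomes

$$Q_G(u)=\log\frac u{1-u}+\frac{4u(1-u)(1-2u)}\kappa,\qquad r=\frac1\kappa\sqrt{\frac8{105}} .$$

For $\kappa\ge\frac12$ this function is nondecreasing, and $0\le p\le\sqrt\kappa$, so (2.6) gives (2.5). The weights $6u(1-u)$ are thus minimax in $\mathcal W_r(G)$, with maximum variance $3$. By contrast, the same estimator has unbounded variance in the largest convex class in which the logistic distribution has minimum information (Wiens 1990, Example 3.3).

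**EXAMPLE 3.2** (The Laplace centre). In this example L-estimation is strictly better than R-estimation, although the centre is strongly unimodal.

**THEOREM 3.1.** *Let $G$ have density $\frac12e^{-|x|}$, and let $r>0$. Then $F_0$ is not strongly unimodal. Consequently $m_0$ takes negative values, and*

$$\sup_{\mathcal F}V_L(m_0,F)=\frac1{I(F_0)}<v_L^+=v_R<\sup_{\mathcal F}V_R(J_0,F)=\infty .$$

*Proof.* Here $h_G=\min(u,1-u)$ and $K''=\kappa(1/h_G-1/h)$. Suppose that $K\ge0$. Then $h$ is concave. Put $c=\lim_{u\downarrow0}h(u)/u$, which may be infinite.

If $c>1$, then $K''\ge c_1/u$ near $0$, for some $c_1>0$. So $K'(0+)=-\infty$, and $K<0$ near $0$, a contradiction.

If $c\le1$, then $h\le h_G$, so $K$ is concave. Since $r>0$, it is not identically zero, and thus $K\ge c_2u$ near $0$, for some $c_2>0$. Then $-h''=K/h^2\ge c_2/u$, which forces $c=\infty$. This is again a contradiction.

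Thus $J_0=-h'$ is not nondecreasing. Nor is it nonincreasing, since $h$ is positive and vanishes at $0$ and $1$. The displayed relations follow from Theorems 2.1 and 2.2. Q.E.D.

**EXAMPLE 3.3** (Cauchy weights). The saddle-point property can hold when neither $G$ nor $F_0$ is strongly unimodal. Let $F_0$ be the Cauchy distribution, and write $w=2\pi u$. Then

$$h=\frac{1-\cos w}{2\pi},\qquad p=\cos w\,(\cos w-1),\qquad K'=\tfrac74\sin w-2\sin2w+\tfrac34\sin3w .$$

We have $|hK''|\le16$, $|p|\le2$ and $|p'|\le4\pi$. Since $\|\xi\|\le\|\xi'\|/\pi$, it follows that $\|(p\xi)'\|\le6\|\xi'\|$. So for $\kappa\ge36$, (3.1) defines a distribution $G$ with Cauchy tails, and (2.5) holds.

In the ball of radius $\sqrt{61}/(4\kappa)$ about $G$, the L-estimator efficient at the Cauchy distribution is minimax, with maximum variance $2$. The corresponding R-estimator has unbounded variance, by Theorem 2.2(ii).

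**EXAMPLE 3.4** (A two-point centre). Some condition on shape is needed in Theorem 2.1.

**THEOREM 3.2.** *Let $G$ put mass $\frac12$ at each of $\pm1$. Then (1.6) fails in $\mathcal W_r(G)$ for all sufficiently small $r$.*

*Proof.* The function $r(\kappa)$ is positive and continuous, and tends to infinity as $\kappa\to0$. So small $r$ implies $\kappa>16$. By (2.1), $(2p-h'^2)'=2K'/h=-2\kappa(Q-Q_G)Q'$. Hence, for a constant $\lambda$,

$$2p-h'^2=\lambda-\kappa(|Q|-1)^2 .$$

In particular $p$ is integrable. Integration, with Lemmas 2.1(i) and 2.2(i), gives $\lambda=I(F_0)+\kappa r^2\le2\sqrt\kappa$. Therefore

$$p(\tfrac12)=(\lambda-\kappa)/2<-\sqrt\kappa .$$

Let $E$ be a short interval centred at $\frac12$. Choose a smooth, odd, nonzero $\eta$, supported in $E$ and orthogonal to $Q-Q_G$. Integration by parts gives $|A_\eta-p\eta|\le C|E|^{1/2}\|\eta\|$, where $C$ is a Lipschitz constant of $p$ near $\frac12$. If $E$ is short enough, there is thus a number $c$ with

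$$\|\eta\|^2<c<\kappa^{-1}\operatorname{Var}A_\eta(U).$$

Choose an odd $\eta_1\in C_c^\infty(0,1)$ with $\int(Q-Q_G)\eta_1=-1$. For small $t$, the function $Q+t\eta+\frac12ct^2\eta_1$ is the quantile function of a symmetric distribution $F_t$. For smooth, compactly supported perturbations, (2.8) and (2.9) hold by direct integration by parts. They give

$$W^2(F_t,G)=r^2+t^2(\|\eta\|^2-c)+O(t^3),$$

$$I(F_0)^2\,V_L(m_0,F_t)=I(F_0)+t^2\{\operatorname{Var}A_\eta(U)-\kappa c\}+O(t^3).$$

So for small $t\ne0$ we have $F_t\in\mathcal F$ and $V_L(m_0,F_t)>1/I(F_0)$. Q.E.D.

We have not characterized the centres for which (1.6) holds at every radius. In particular, we do not know whether strong unimodality of $G$ can be weakened to unimodality.

## REFERENCES

Bickel, P.J., and Lehmann, E.L. (1979). Descriptive statistics for nonparametric models IV. Spread. In *Contributions to Statistics* (J. Jurečková, ed.), Academia, Prague, 33–40.

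Caffarelli, L.A. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*, 214, 547–563.

Caffarelli, L.A., and Friedman, A. (1985). Convexity of solutions of semilinear elliptic equations. *Duke Math. J.*, 52, 431–456.

Chao, P., and Dobriban, E. (2023). Minimax statistical estimation under Wasserstein contamination. arXiv:2308.01853.

Collins, J.R. (1983). On the minimax property for R-estimators of location. *Ann. Statist.*, 11, 1190–1195.

Collins, J.R., and Wiens, D.P. (1989). Minimax properties of M-, R- and L-estimators of location in Lévy neighbourhoods. *Ann. Statist.*, 17, 327–336.

Efron, B., and Stein, C. (1981). The jackknife estimate of variance. *Ann. Statist.*, 9, 586–596.

Feng, O.Y., Kao, Y.-C., Xu, M., and Samworth, R.J. (2024). Optimal convex M-estimation via score matching. arXiv:2403.16688.

Gastwirth, J.L., and Wolff, S. (1968). An elementary method for obtaining lower bounds on the asymptotic power of rank tests. *Ann. Math. Statist.*, 39, 2128–2130.

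Gianazza, U., Savaré, G., and Toscani, G. (2009). The Wasserstein gradient flow of the Fisher information and the quantum drift-diffusion equation. *Arch. Ration. Mech. Anal.*, 194, 133–220.

Gill, R.D., and Levit, B.Y. (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1, 59–79.

Huber, P.J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.*, 35, 73–101.

Huber, P.J. (1981). *Robust Statistics*. Wiley, New York.

Jaeckel, L.A. (1971). Robust estimates of location: Symmetry and asymmetric contamination. *Ann. Math. Statist.*, 42, 1020–1034.

Matthes, D., McCann, R.J., and Savaré, G. (2009). A family of nonlinear fourth order equations of gradient flow type. *Comm. Partial Differential Equations*, 34, 1352–1397.

Sacks, J., and Ylvisaker, D. (1972). A note on Huber's robust estimation of a location parameter. *Ann. Math. Statist.*, 43, 1068–1075.

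Scholz, F.-W. (1974). A comparison of efficient location estimators. *Ann. Statist.*, 2, 1323–1326.

Stigler, S.M. (1974). Linear functions of order statistics with smooth weight functions. *Ann. Statist.*, 2, 676–693.

Wiens, D.P. (1990). Minimax-variance L- and R-estimators of location. *Canad. J. Statist.*, 18, 47–57.
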